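\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\minrank}{min-rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\codim}{codim}
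\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\amr}{\minrank^{\infty}}

\title{The Least Min-Rank of a Tensor Product over an Algebraically Closed Field Is Linear in the Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-rank of a matrix subspace is the smallest rank of a nonzero element. Its behaviour under tensor products enters the proof by Bri\"et, Christandl, Leigh, Shpilka and Zuiddam that asymptotic tensor ranks are discrete. In quantum information it is the additivity problem for the minimum output R\'enyi entropy of order zero.

We determine, up to a factor two in an additive term, how small the min-rank of a tensor product can be over any algebraically closed field. A product of $N$ subspaces of min-rank at least $r\geq2$ always has min-rank at least $r+(N-1)$. For every $N$ and $r\geq 2$ there is such a product of min-rank at most $r+2(N-1)$, where multiplicativity would give $r^N$. Consequently, subspaces of arbitrarily large min-rank can have asymptotic min-rank arbitrarily close to one. Over the complex numbers, the asymptotic min-ranks of subspaces spanned by $0/1$ matrices are dense in $[1,\infty)$.

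The construction contracts a symmetric tensor with an alternating tensor. The main ingredient is a way to make all slices of such tensors have nearly full rank, using the first cohomology of line bundles on a product of projective lines.
\end{abstract}

\section{Introduction}

Many asymptotic tensor parameters take only a sparse set of values. The asymptotic slice rank and the asymptotic subrank have a gap above the value one \cite{CD,CGZ}. The values of the asymptotic tensor rank are well-ordered \cite{CHNVZ}. For tensors of order three, Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite{BCLSZ} proved that all three parameters are discrete when the coefficients come from a finite set.

The proof in \cite{BCLSZ} relies on a more elementary parameter. The \emph{min-rank} of a nonzero subspace of matrices $\cA\subseteq U\otimes W$ is the smallest rank of a nonzero matrix in $\cA$. The tensor product $\cA_1\otimes\cdots\otimes\cA_N$ of matrix subspaces is the span of the Kronecker products of their elements. If every factor has min-rank $r$, then every nonzero Kronecker product has rank at least $r^N$. A sum of Kronecker products may have smaller rank. How much smaller can it be? Must the min-rank at least grow exponentially in $N$, at a rate that does not depend on the size of the matrices?

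In this paper we answer these questions over algebraically closed fields. The least possible min-rank is $r+\Theta(N)$. Each further factor can raise it by as little as an additive constant, whatever the value of $r$. We first describe where the question arises.

\subsubsection*{Min-rank and asymptotic subrank}

To show that narrow tensors have maximal asymptotic subrank, \cite{BCLSZ} finds many slices of a tensor power whose span has exponentially large min-rank. The argument uses the inequality
\begin{equation}\label{eq:supermult}
\minrank(\cA\otimes\cB)\geq\minrank(\cA)\,\minrank(\cB),
\end{equation}
which is proved in \cite[Section~3.1.3]{BCLSZ} when $\cA$ consists of diagonal matrices. Much of the work there goes into passing to diagonal matrices. An example over the reals shows that this hypothesis cannot be dropped. That example comes from the extension $\CC/\mathbb{R}$ and acquires matrices of rank one over $\CC$. Asymptotic subrank can be computed over the algebraic closure, so it is natural to ask what remains of \eqref{eq:supermult} there.

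\begin{problem}\label{prob:main}
Over an algebraically closed field, find the best lower bound on the min-rank of $\cA_1\otimes\cdots\otimes\cA_N$ that holds whenever every $\cA_i$ has min-rank at least $r$.
\end{problem}

\subsubsection*{Min-rank and quantum channels}

Over $\CC$, a subspace $\cA\subseteq U\otimes W$ defines a quantum channel, which takes a state supported on $\cA$ and traces out $W$. Every finite-dimensional channel has this form up to an isometry. The smallest rank of an output of $N$ uses of the channel equals $\minrank(\cA^{\otimes N})$. Its logarithm is the minimum output R\'enyi entropy of order $p=0$. Problem~\ref{prob:main} thus asks for the largest possible violation of additivity of this entropy, for any number of channel uses.

\subsubsection*{Previous work on min-rank of tensor products}

The closest earlier work is by Cubitt, Harrow, Leung, Montanaro and Winter \cite{CHLMW}, who showed that \eqref{eq:supermult} fails over $\CC$. For every $r\geq3$ they found two subspaces of min-rank $r$ whose product has min-rank at most $r^2-1$, and they pointed out that their method does not give large violations. Duan and Shi \cite{DS} gave a violation with two equal factors.

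Additivity of the minimum output entropy also fails for $p>1$ \cite{HW} and for $p=1$ \cite{Has}. Leung, Lovitz, Nechita and Wu \cite{LLNW} recently gave counterexamples for all $p\geq0$, and Wang \cite{Wang} obtained unbounded gaps for two channel uses at $p=1$. For many uses, Montanaro \cite{Mon} asked whether a weak form of multiplicativity survives for $p>1$. The recent preprint \cite{Conj} establishes such a form. The analogue for min-rank would be an inequality $\minrank(\cA^{\otimes N})\geq\minrank(\cA)^{\alpha N}$ with a universal constant $\alpha>0$.

For any \emph{fixed} complex subspace of min-rank at least two, an argument of Yang, Horodecki, Horodecki and Synak-Radtke \cite{YHHS} gives exponential growth of $\minrank(\cA^{\otimes N})$. The rate depends on $\cA$.

\subsubsection*{New results}

In this paper:
\begin{itemize}
\item We solve Problem~\ref{prob:main} for all $N$ and all $r\geq 2$, up to a factor two in an additive term.
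\item We deduce that, over any algebraically closed field, no lower bound on the min-rank forces the asymptotic min-rank to stay away from one.
\item We prove that over $\CC$ the values of the asymptotic min-rank are dense in $[1,\infty)$, already for coefficients in $\{0,1\}$.
\item As the main ingredient, we construct partially symmetric and partially alternating tensors whose slices have nearly full rank, both individually and jointly.
\end{itemize}

\subsection{Min-rank of tensor products}

Let $\mu_\FF(N,r)$ be the smallest value of $\minrank(\cA_1\otimes\cdots\otimes\cA_N)$ over all nonzero subspaces $\cA_1,\ldots,\cA_N$ of matrices over $\FF$, of any finite sizes, that have min-rank at least $r$.

\begin{theorem}\label{th:main}
Let $\FF$ be algebraically closed. For every $N\geq1$ and $r\geq2$,
\[
r+(N-1)\;\leq\;\mu_\FF(N,r)\;\leq\;r+2(N-1).
\]
\end{theorem}

For two factors this replaces the bound $r^2-1$ of \cite{CHLMW} by $r+2$, and shows that $r+2$ is within one of the optimum. The factors can be taken to be equal.

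\begin{corollary}\label{cor:powers}
Let $\FF$ be algebraically closed. For every $N\geq1$ and $r\geq2$ there is a matrix subspace $\cA$, depending on $N$ and $r$, such that $\minrank(\cA)=r$ and
\[
r+(j-1)\leq\minrank(\cA^{\otimes j})\leq r+2(j-1)\qquad\text{for all }1\leq j\leq N.
\]
\end{corollary}

For instance, there is a quantum channel whose outputs all have rank at least $r$, while $r$ uses of it can produce an output of rank less than $3r$. The matrices in our construction are large, and we do not estimate their size. We also leave open the exact value of $\mu_\FF(N,r)$.

\subsection{Values of the asymptotic min-rank}

Min-rank is sub-multiplicative. By Fekete's lemma we may therefore define the \emph{asymptotic min-rank}
\[
\amr(\cA)=\lim_{N\to\infty}\minrank(\cA^{\otimes N})^{1/N}=\inf_N\,\minrank(\cA^{\otimes N})^{1/N}.
\]
Taking $\cA$ to be a slice span makes this an asymptotic parameter of order-three tensors.

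\begin{theorem}\label{th:near-one}
Let $\FF$ be algebraically closed. For every $r\geq2$ and $\eps>0$ there is a matrix subspace $\cA$ with $\minrank(\cA)=r$ and $\amr(\cA)<1+\eps$.
\end{theorem}

\begin{theorem}\label{th:dense}
Let $r\geq2$. The asymptotic min-ranks of the complex matrix subspaces that are spanned by $0/1$ matrices and have min-rank at least $r$ form a dense subset of $[1,\infty)$.
\end{theorem}

Thus, on a class of tensors where the asymptotic rank, subrank and slice rank are all discrete, the asymptotic min-rank has no gap anywhere in its range.

\subsection{Symmetric and alternating tensors with slices of large rank}

We outline the proof of the upper bound in Theorem~\ref{th:main}. Let $E$ be a vector space of dimension $n$. Take a symmetric tensor $P$ with $N+1$ legs in $E^*$ and an alternating tensor $Q$ with $N+1$ legs in $E$, with the legs numbered $0,\ldots,N$. Contracting leg $0$ of $P$ with leg $0$ of $Q$ gives a matrix $Z$ of rank at most $n$. Contracting any further pair of legs gives zero. So $Z$ lies in $\cA_1\otimes\cdots\otimes\cA_N$, where $\cA_i$ is the kernel of the contraction of the legs numbered $i$.

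So far these kernels contain many matrices of rank one. To remove them we attach an auxiliary leg to each of the legs $1,\ldots,N$. The slices of $P$ and $Q$ at position $i$ are then matrices, and contraction becomes matrix multiplication. If all nonzero slices have rank close to $n$, then no product of two of them vanishes, and the kernel has no element of rank one. To exclude rank $k$ we need a similar statement about $k$ slices at once. This is Theorem~\ref{th:slices}. Its auxiliary legs are first cohomology groups of line bundles on $(\PP^1)^N$, and they are coupled by the cup product.

Orthogonality between two tensors is also the source of the violation in \cite{CHLMW}, and alternating tensors have been used in other additivity counterexamples, for instance in \cite{GHP}. The vanishing statements that we need are elementary cases of partial ampleness of line bundles \cite{Tot}. We prove them below.

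\subsection{Preliminaries}\label{subsec:prelim}

Unless stated otherwise, $\FF$ is algebraically closed, of any characteristic. All vector spaces that occur as tensor legs are finite-dimensional.

\subsubsection*{Slice spans and block-diagonal sums}

For $T\in V_1\otimes\cdots\otimes V_m$, the \emph{slice span of $T$ in $V_i$} is the image of the linear map $(\bigotimes_{j\neq i}V_j)^*\to V_i$ defined by $T$. If for every $i$ this slice span lies in a subspace $S_i\subseteq V_i$, then $T\in S_1\otimes\cdots\otimes S_m$. We often group several legs into one before taking slice spans.

The min-rank of a block-diagonal sum of matrix subspaces is the smallest min-rank of a summand. The $j$th tensor power of the sum contains every product of $j$ summands, padded with zeros.

\subsubsection*{Line bundles on products of projective lines}

We use standard facts on fibre dimensions and coherent cohomology \cite{Har}. Let $X=(\PP^1)^N$, with homogeneous coordinates $(\alpha_j:\beta_j)$ on the $j$th factor. Let $X_{>i}$ be the product of the last $N-i$ factors. For $m\in\ZZ^N$, let $\cO(m)$ be the line bundle of multidegree $m$.

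On $\PP^1$, the space $H^0(\cO(e))$ is spanned by the monomials $\alpha^p\beta^q$ with $p+q=e$ and $p,q\geq0$. The space $H^1(\cO(e))$ has as a basis the monomials with $p+q=e$ and $p,q\leq-1$. Polynomials act on $H^1$ by multiplication, where monomials with a nonnegative exponent are set to zero. The cohomology of $\cO(m)$ on $X$ and its cup product are obtained from this by the K\"unneth formula. For an affine variety $S$ we have $H^q(X\times S,\cO(m))=H^q(X,\cO(m))\otimes\FF[S]$. In particular,
\begin{equation}\label{eq:kunneth}
H^q(X\times S,\cO(m))=0\quad\text{for $q\geq2$, if at most one entry of $m$ is negative.}
\end{equation}

\section{Lower bound on the min-rank of tensor products}\label{sec:lower}

In this section we prove the first inequality of Theorem~\ref{th:main}. The main step is a bound on the number of subspaces without rank-one matrices that can share a tensor leg. Its proof is a cohomology chase of the kind used for Castelnuovo--Mumford regularity \cite[Section~1.8]{Laz}.

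\begin{lemma}\label{lem:star}
Let $N\geq1$ and let $P\in E\otimes U_1\otimes\cdots\otimes U_N$ be nonzero. Suppose that for every $i$ the slice span $\cP_i$ of $P$ in $E\otimes U_i$ contains no matrix of rank one. Then $\dim E\geq N+1$.
\end{lemma}

\begin{proof}
Let $n=\dim E$ and suppose that $n\leq N$. Let $K_i\subseteq E^*\otimes U_i^*$ be the annihilator of $\cP_i$. On the projective space $\PP^{n-1}$ of lines in $E$, consider the map
\[
K_i\otimes\cO(-1)\longrightarrow U_i^*\otimes\cO
\]
given at the point $[e]$ by $\kappa\mapsto\kappa(e\otimes{\cdot})$. It is surjective at every point. Otherwise some nonzero $e\otimes u$ would be annihilated by $K_i$ and would lie in $\cP_i$.

View this map as a complex in homological degrees $1$ and $0$. It is locally split and has homology only in degree $1$. The tensor product of these $N$ complexes therefore has homology only in degree $N$. Let $\cC_\bullet$ be this product twisted by $\cO(1)$, so that $\cC_j$ is a direct sum of copies of $\cO(1-j)$. Put $\cZ_0=\cC_0$ and $\cZ_j=\ker(\cC_j\to\cC_{j-1})$ for $j\geq 1$. We have exact sequences
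\[
0\to\cZ_{j+1}\to\cC_{j+1}\to\cZ_j\to0\qquad(0\leq j\leq N-1).
\]
Since $H^j(\PP^{n-1},\cO(-j))=0$ for $1\leq j\leq n-1$, they give injections
\[
H^1(\cZ_1)\hookrightarrow H^2(\cZ_2)\hookrightarrow\cdots\hookrightarrow H^n(\cZ_n)=0.
\]
Hence $H^0(\cC_1)\to H^0(\cC_0)$ is surjective. This says that the subspaces $K_i\otimes\bigotimes_{j\neq i}U_j^*$ together span $E^*\otimes U_1^*\otimes\cdots\otimes U_N^*$. Each of them annihilates $P$, so $P=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $\cA_i\subseteq U_i\otimes W_i$ have min-rank at least $r$, and let $Z\in\cA_1\otimes\cdots\otimes\cA_N$ have rank $n\geq 1$. Then $Z\in E\otimes U_1\otimes\cdots\otimes U_N$ for a subspace $E\subseteq W_1\otimes\cdots\otimes W_N$ of dimension $n$.

Let $p$ be a nonzero element of the slice span of $Z$ in $E\otimes U_i$. Then $p\in\cA_i\otimes\bigotimes_{j\neq i}W_j$. Applying a suitable functional on $\bigotimes_{j\neq i}W_j$ gives a nonzero element of $\cA_i$ and does not increase the rank. So $p$ has rank at least $r$ as a matrix in $E\otimes U_i$. In particular $n\geq r$.

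Now take the quotient of $E$ by any subspace of dimension $r-2$. Every $p$ as above is sent to a matrix of rank at least two. So the image of $Z$ is nonzero and satisfies the hypothesis of Lemma~\ref{lem:star}. We obtain $n-(r-2)\geq N+1$.
\end{proof}

\begin{example}
The lower bound needs $\FF$ to be algebraically closed. Let $\mathbb{K}/\FF$ be a field extension of degree $r\geq 2$. Let $\cA$ consist of the bilinear forms $(x,y)\mapsto\lambda(xy)$ on $\mathbb{K}$, where $\lambda:\mathbb{K}\to\FF$ is linear. Then $\minrank(\cA)=r$. For $\lambda\neq0$, the form $\lambda(x_1\cdots x_N\,y_1\cdots y_N)$ is an element of $\cA^{\otimes N}$ of rank $r$. For $\CC/\mathbb{R}$ and $N=2$ this is the example in \cite{BCLSZ}, up to a change of basis.
\end{example}

\section{Tensors whose slices have large joint rank}\label{sec:slices}

In this section we construct the tensors $P$ and $Q$ described in the introduction. One statement covers both.

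We identify $V\otimes H^*$ with $\Hom(H,V)$. For $u_1,\ldots,u_k\in\Hom(H,V)$ we define
\[
\im(u_1,\ldots,u_k)=\{(u_1h,\ldots,u_kh):h\in H\}\subseteq V^k,
\]
and we write $\corank(u_1,\ldots,u_k)$ for the codimension of this subspace in $V^k$.

\begin{theorem}\label{th:slices}
Let $N,f\geq1$, and let $V=\FF^n$ with $n\geq f+N-1$. Let $\tau\in(\FF^f)^{\otimes(N+1)}$ be nonzero. Let $\cT\subseteq V^{\otimes(N+1)}$ be the span of the tensors $x^{\otimes(N+1)}\tau$ for $x\in\Hom(\FF^f,V)$. Then there are vector spaces $H_1,\ldots,H_N$, subspaces $U_i\subseteq V\otimes H_i^*$, and a nonzero tensor
\[
T\in V\otimes U_1\otimes\cdots\otimes U_N
\]
with the following properties.
\begin{enumerate}[\upshape(i)]
\item After regrouping the legs, $T\in\cT\otimes H_1^*\otimes\cdots\otimes H_N^*$.
\item For all $i\in[N]$, all $k\in[n]$, and all linearly independent $u_1,\ldots,u_k\in U_i$,
\[
\corank(u_1,\ldots,u_k)\leq k(f+i-2)+\binom k2.
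\]
\end{enumerate}
If $\FF=\CC$ and $\tau$ is rational, then all these objects can be defined over $\QQ$.
\end{theorem}

The bound in (ii) does not depend on $n$. For the proof we attach to every subspace $B\subseteq V^k$ a degeneracy locus $D(B)$. In Section~\ref{subsec:loci} we show that a large locus forces $B$ to contain a large subspace of a special form. In Sections~\ref{subsec:general} and~\ref{subsec:cohom} we choose spaces $H_i$ for which the locus of $\im(u_1,\ldots,u_k)$ is always large. In Section~\ref{subsec:construction} we define $T$ and combine these facts. We fix $N,f,n$ and $V$ as in the theorem throughout.

\subsection{Degeneracy loci of subspaces}\label{subsec:loci}

Let $Y=\Hom(\FF^f,V)$, and identify $V^k$ with $\Hom(\FF^k,V)$. For a subspace $B\subseteq V^k$ we define
\[
D(B)=\{x\in Y: x\circ y\in B\text{ for some nonzero }y\in\Hom(\FF^k,\FF^f)\}.
\]
This is a cone. It is closed, because $y$ can be taken to range over a projective space.

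\begin{lemma}\label{lem:loci}
Let $0\leq c\leq n-f$, and suppose that $D(B)$ has codimension at most $c$ in $Y$. Then there are $\rho\in[k]$ and a subspace $K\subseteq\FF^k$ of codimension $\rho$ such that
\[
\dim\{b\in B:b|_K=0\}\geq\rho n-\rho(f+k-\rho)-c+1.
\]
\end{lemma}

\begin{proof}
Let $B_\rho$ be the set of elements of $B$ of rank $\rho$, and let
\[
I_\rho=\{(b,x)\in B_\rho\times Y: x\text{ is injective and }\im b\subseteq\im x\}.
\]
The non-injective maps have codimension $n-f+1>c$ in $Y$. Every injective $x\in D(B)$ lies in the projection of some $I_\rho$ with $1\leq\rho\leq\min\{k,f\}$. So for one such $\rho$ this projection has dimension at least $fn-c$. Its fibres have dimension at least one, since $b$ can be rescaled. Hence $\dim I_\rho\geq fn-c+1$.

For fixed $b\in B_\rho$, the injective maps $x$ with $\im b\subseteq\im x$ form a variety of dimension $(f-\rho)(n-f)+f^2=fn-\rho(n-f)$. It follows that
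\[
\dim B_\rho\geq\rho(n-f)-c+1.
\]
The map $b\mapsto\ker b$ sends $B_\rho$ to a Grassmannian of dimension $\rho(k-\rho)$. So its fibre over some $K$ has dimension at least $\dim B_\rho-\rho(k-\rho)$. This fibre is contained in $\{b\in B:b|_K=0\}$.
\end{proof}

\subsection{Polynomial matrices in general position}\label{subsec:general}

Let $L=\cO(d,\ldots,d)$ on $X=(\PP^1)^N$. An element $x\in Y\otimes H^0(X,L)$ is an $n\times f$ matrix of multihomogeneous polynomials. Its value $x(t)\in Y$ at a point $t\in X$ is defined up to a nonzero scalar. We need one such matrix that is in general position with respect to all the loci $D(B)$ at once.

\begin{lemma}\label{lem:general}
There is a $d\geq1$ such that every $x$ in a dense open subset of $Y\otimes H^0(X,L)$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item The map $x(t)$ is injective for some $t\in X$.
\item For all $i\in[N]$, all $k\in[n]$, and all subspaces $B\subseteq V^k$ with $\codim D(B)\geq i$, the projection of $\{t\in X:x(t)\in D(B)\}$ to $X_{>i}$ has finite fibres.
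\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) is a nonempty open condition, since $f\leq n$. For (ii) we write $B=\ker\sigma$ with $\sigma\in\End(V^k)$, and we put
\[
S_{i,k}=\{\sigma\in\End(V^k):\codim D(\ker\sigma)\geq i\}.
\]
The set of pairs $(\sigma,x')$ with $x'\in D(\ker\sigma)$ is closed in $\End(V^k)\times Y$, and its fibres over $\End(V^k)$ are cones. By semicontinuity of fibre dimension, $S_{i,k}$ is open. Its dimension is at most $n^4$.

Fix $\ell>n^4+N$ distinct points $p_1,\ldots,p_\ell\in\PP^1$, and let $d=\ell-1$. Fix $i$, $k$ and $j\leq i$. Let $\Theta$ be the variety of tuples $(\sigma,t^1,\ldots,t^\ell)\in S_{i,k}\times X^\ell$ in which $t^a$ has $j$th coordinate $p_a$ and all the $t^a$ have the same image in $X_{>i}$. Then
\[
\dim\Theta\leq n^4+\ell(i-1)+N<\ell i.
\]
Fix a point of $\Theta$. By interpolation in the $j$th coordinate, $x\mapsto(x(t^1),\ldots,x(t^\ell))$ is a linear surjection onto $Y^\ell$. So the condition that $x(t^a)\in D(\ker\sigma)$ for all $a$ has codimension at least $\ell i$. The matrices $x$ that satisfy this condition for some point of $\Theta$ therefore lie in a proper closed subset. We remove these subsets for all $i,k,j$.

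Suppose that a remaining $x$ violates (ii). Then some fibre contains a closed irreducible curve. This curve surjects onto the $j$th factor of $X$ for some $j\leq i$. It thus contains points $t^1,\ldots,t^\ell$ with $j$th coordinates $p_1,\ldots,p_\ell$, so $x$ would have been removed.
\end{proof}

We fix $d$ and $x$ as in Lemma~\ref{lem:general}, and we denote the columns of $x$ by $x_1,\ldots,x_f$. For $\xi\in V^*$ we then have $\xi(x_a)\in H^0(X,L)$. If $\FF=\CC$, we choose $x$ with rational coefficients.

\subsection{Surjectivity on first cohomology}\label{subsec:cohom}

We now choose line bundles $M_1,\ldots,M_N$ on $X$, where $M_i$ is negative in direction $i$ only. Each $M_i$ must be positive enough in the other directions for certain cohomology groups to vanish. At the same time their product must be negative in every direction. The following lemma makes both possible, because its first part puts no condition on direction $i$. We write $\cG(m)=\cG\otimes\cO(m)$.

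\begin{lemma}\label{lem:vanishing}
Let $S$ be an affine variety, let $\cG$ be a coherent sheaf on $X\times S$, and let $i\in[N]$.
\begin{enumerate}[\upshape(i)]
\item There is an $m_0$ such that $H^2(\cG(m))=0$ for every $m\in\ZZ^N$ with $m_j\geq m_0$ for all $j\neq i$.
\item Suppose that the support of $\cG$ has finite fibres over $X_{>i}\times S$. Then for any fixed integers $m_1,\ldots,m_i$ we have $H^1(\cG(m_1,\ldots,m_i,e,\ldots,e))=0$ for all large enough $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bundle $\cO(1,\ldots,1)$ is ample on $X\times S$. Starting from $\cG_0=\cG$, we can thus find exact sequences
\[
0\to\cG_{q+1}\to\cE_q\to\cG_q\to0\qquad(0\leq q<N),
\]
where $\cE_q$ is a finite direct sum of copies of $\cO(-a_q,\ldots,-a_q)$. Let $m_0=\max_q a_q$. For $m$ as in the statement, $\cE_q(m)$ has no cohomology in degrees two and higher, by \eqref{eq:kunneth}. Hence
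\[
H^2(\cG(m))\cong H^3(\cG_1(m))\cong\cdots\cong H^{N+2}(\cG_N(m)).
\]
The last group is zero, because $X\times S$ is projective over the affine variety $S$ with fibres of dimension $N$ \cite[III.11.2]{Har}.

(ii) The scheme-theoretic support of $\cG$ is proper over $X_{>i}\times S$ and has finite fibres, so it is finite over $X_{>i}\times S$. The pull-back of $\cO(1,\ldots,1)$ from $X_{>i}$ is therefore ample on it. The claim is now Serre's vanishing theorem \cite[III.5.3]{Har}. For $i=N$ the support is affine, and $H^1$ vanishes for every twist.
\end{proof}

\begin{lemma}\label{lem:surjective}
There are line bundles $M_i=\cO(m_{i1},\ldots,m_{iN})$ for $i\in[N]$, with $m_{ij}\geq0$ for $j\neq i$, that have the following properties.
\begin{enumerate}[\upshape(i)]
\item $L^{N+1}\otimes M_1\otimes\cdots\otimes M_N=\cO(-2,\ldots,-2)$.
\item For all $i\in[N]$, all $k\in[n]$, and all subspaces $B\subseteq V^k$ with $\codim D(B)\geq i$, the map
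\begin{align*}
B^\perp\otimes H^1(X,M_i)&\longrightarrow H^1(X,L\otimes M_i)^{\oplus kf},\\
(\xi_1,\ldots,\xi_k)\otimes h&\longmapsto\bigl(\xi_j(x_a)\,h\bigr)_{j\in[k],\,a\in[f]}
\end{align*}
is surjective. Here $B^\perp\subseteq(V^*)^k$ is the annihilator of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover each of the open sets $S_{i,k}$ from the proof of Lemma~\ref{lem:general} by finitely many affine open sets $S$. On each $X\times S$ we define a map of vector bundles
\[
\theta:(V^k)^*\otimes\cO\longrightarrow L^{\oplus kf}.
\]
At the point $(t,\sigma)$ it sends $\eta$ to $(\xi_j(x_a(t)))_{j,a}$, where $(\xi_1,\ldots,\xi_k)=\eta\circ\sigma$.

The functionals $\eta\circ\sigma$ range over $(\ker\sigma)^\perp$. So $\theta$ fails to be surjective at $(t,\sigma)$ exactly when $x(t)\circ y\in\ker\sigma$ for some nonzero $y$, that is, when $x(t)\in D(\ker\sigma)$. By Lemma~\ref{lem:general}, the support of $\coker\theta$ has finite fibres over $X_{>i}\times S$.

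Choose one $m_0\geq0$ that works in Lemma~\ref{lem:vanishing}(i) for all the finitely many sheaves $\ker\theta$. Put $m_{ij}=m_0$ whenever $j<i$. We choose the remaining degrees for $i=1,\ldots,N$ in turn. At step $i$ all the numbers $m_{ji}$ with $j\neq i$ are known, and we put
\[
m_{ii}=-2-(N+1)d-\sum_{j\neq i}m_{ji}.
\]
This ensures (i). By Lemma~\ref{lem:vanishing}(ii) we can then choose $m_{i,i+1}=\cdots=m_{iN}\geq m_0$ so large that $H^1(\coker\theta\otimes M_i)=0$ for all the maps $\theta$ that belong to the index $i$.

For these maps we also have $H^2(\ker\theta\otimes M_i)=0$. The long exact sequences in cohomology show that both maps in
\[
H^1\bigl((V^k)^*\otimes M_i\bigr)\longrightarrow H^1(\im\theta\otimes M_i)\longrightarrow H^1\bigl(L^{\oplus kf}\otimes M_i\bigr)
\]
are surjective, where cohomology is taken on $X\times S$. Their composition is a surjection of free $\FF[S]$-modules
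\[
(V^k)^*\otimes H^1(X,M_i)\otimes\FF[S]\longrightarrow H^1(X,L\otimes M_i)^{\oplus kf}\otimes\FF[S].
\]
It stays surjective when evaluated at any $\sigma\in S$. Taking $\sigma$ with $\ker\sigma=B$ gives (ii).
\end{proof}

We fix these line bundles and put $H_i=H^1(X,M_i)$. We identify the one-dimensional space $H^N(X,\cO(-2,\ldots,-2))$ with $\FF$. For $g\in H^0(X,L^{N+1})$ and $h_i\in H_i$, the cup product $g\,h_1\cdots h_N$ is then a scalar.

\begin{lemma}\label{lem:cup}
For every nonzero $g\in H^0(X,L^{N+1})$ there are $h_i\in H_i$ with $g\,h_1\cdots h_N\neq0$.
\end{lemma}

\begin{proof}
Let $e=(N+1)d$ and $s_i=\sum_{j\neq i}m_{ji}$, so that $m_{ii}=-2-e-s_i$. Choose a monomial $\prod_j\alpha_j^{p_j}\beta_j^{e-p_j}$ that occurs in $g$, and let
\[
h_i=\alpha_i^{-1-p_i-s_i}\,\beta_i^{-1-e+p_i}\prod_{j\neq i}\alpha_j^{m_{ij}}\in H_i.
\]
Then $h_1\cdots h_N=\pm\prod_j\alpha_j^{-1-p_j}\beta_j^{-1-e+p_j}$. So $g\,h_1\cdots h_N$ is, up to sign, the coefficient of the chosen monomial in $g$.
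\end{proof}

\subsection{Construction of the tensor}\label{subsec:construction}

\begin{proof}[Proof of Theorem~\ref{th:slices}]
Let $\tau_x=x^{\otimes(N+1)}\tau\in\cT\otimes H^0(X,L^{N+1})$. It is nonzero, because $x(t)$ is injective for some $t$. Define $T\in\cT\otimes H_1^*\otimes\cdots\otimes H_N^*$ by
\[
T(\xi_0,\ldots,\xi_N;h_1,\ldots,h_N)=(\xi_0\otimes\cdots\otimes\xi_N)(\tau_x)\;h_1\cdots h_N
\]
for $\xi_j\in V^*$ and $h_i\in H_i$. By Lemma~\ref{lem:cup}, $T$ is nonzero.

Let $U_i\subseteq V\otimes H_i^*$ be the space of bilinear forms
\begin{equation}\label{eq:Ui}
(\xi,h)\longmapsto\sum_{a=1}^f\phi_a\bigl(\xi(x_a)\,h\bigr),\qquad\phi_1,\ldots,\phi_f\in H^1(X,L\otimes M_i)^*.
\end{equation}
If we fix all $\xi_j$ with $j\neq i$, then $(\xi_0\otimes\cdots\otimes\xi_N)(\tau_x)=\sum_a\xi_i(x_a)\,g_a$ with fixed $g_a\in H^0(X,L^N)$. So fixing all arguments of $T$ other than $\xi_i$ and $h_i$ gives a form of type \eqref{eq:Ui}. It follows that $T\in V\otimes U_1\otimes\cdots\otimes U_N$, and (i) holds. If $x$ and $\tau$ are rational, then so are $T$ and the $U_i$, in the monomial bases.

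We prove (ii) for fixed $i$ by induction on $k$. Put $c=i-1$, so that $0\leq c\leq n-f$, and put
\[
\Phi(k)=k(f+c-1)+\binom k2.
\]
The case $k=0$ is trivial. Let $u_1,\ldots,u_k\in U_i$ be linearly independent, with $1\leq k\leq n$, and let $B=\im(u_1,\ldots,u_k)$. Write $u_j$ in the form \eqref{eq:Ui} with functionals $\phi_{j,a}$. These are not all zero. For $(\xi_1,\ldots,\xi_k)\in B^\perp$ and $h\in H_i$ we have
\[
\sum_{j,a}\phi_{j,a}\bigl(\xi_j(x_a)\,h\bigr)=\sum_j\xi_j(u_jh)=0.
\]
So the map in Lemma~\ref{lem:surjective}(ii) is not surjective. We conclude that $\codim D(B)\leq c$.

Let $\rho$ and $K$ be given by Lemma~\ref{lem:loci}. We may replace $u_1,\ldots,u_k$ by another basis of their span, which does not change the corank. We may thus assume that $K$ is spanned by the first $k-\rho$ standard basis vectors. The projection of $B$ to the first $k-\rho$ copies of $V$ has image $\im(u_1,\ldots,u_{k-\rho})$ and kernel $\{b\in B:b|_K=0\}$. By induction and Lemma~\ref{lem:loci},
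\[
\codim B\leq\Phi(k-\rho)+\rho(f+k-\rho)+c-1=\Phi(k)-(\rho-1)\Bigl(c-1+\frac\rho2\Bigr).
\]
The subtracted term is zero for $\rho=1$ and nonnegative for $\rho\geq2$. Hence $\codim B\leq\Phi(k)$, which is the bound in (ii).
\end{proof}

\section{Upper bound on the min-rank of tensor products}\label{sec:upper}

We now apply Theorem~\ref{th:slices} twice. Its bound on the corank gets worse as $i$ grows. We therefore number the positions of the two tensors in opposite orders, so that the total loss is the same at every position.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $E=\FF^n$ with $n=r+2(N-1)$. Since $r\geq2$, we have $n\geq2N$.

First apply Theorem~\ref{th:slices} to $V=E^*$ with $f=1$ and $\tau=1\otimes\cdots\otimes1$. Here $\cT$ is spanned by the tensors $x^{\otimes(N+1)}$ with $x\in E^*$. We obtain subspaces $U_i\subseteq E^*\otimes H_i^*$ and a nonzero tensor $P\in E^*\otimes U_1\otimes\cdots\otimes U_N$. For $k\leq n$ and linearly independent $u_1,\ldots,u_k\in U_i$,
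\begin{equation}\label{eq:P}
\corank(u_1,\ldots,u_k)\leq k(i-1)+\binom k2.
\end{equation}

Next apply Theorem~\ref{th:slices} to $V=E$ with $f=N+1$, where $\tau$ is the determinant tensor. Here $\cT$ is spanned by the tensors
\[
y_0\wedge\cdots\wedge y_N=\sum_\pi\sgn(\pi)\,y_{\pi(0)}\otimes\cdots\otimes y_{\pi(N)},\qquad y_0,\ldots,y_N\in E.
\]
This space is invariant under permuting the legs, so we may reverse the numbering of the positions $1,\ldots,N$. We obtain subspaces $W_i\subseteq E\otimes G_i^*$ and a nonzero tensor $Q\in E\otimes W_1\otimes\cdots\otimes W_N$. For $k\leq n$ and linearly independent $w_1,\ldots,w_k\in W_i$, the bound of Theorem~\ref{th:slices} with index $N+1-i$ reads
\begin{equation}\label{eq:Q}
\corank(w_1,\ldots,w_k)\leq k(2N-i)+\binom k2.
\end{equation}

Let $\gamma_i:(E^*\otimes H_i^*)\otimes(E\otimes G_i^*)\to H_i^*\otimes G_i^*$ be the contraction of $E^*$ with $E$. Write $P=\sum_{a=1}^n e_a^*\otimes P_a$ and $Q=\sum_{a=1}^n e_a\otimes Q_a$ in dual bases. We define
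\[
\cA_i=(U_i\otimes W_i)\cap\ker\gamma_i,\qquad Z=\sum_{a=1}^nP_a\otimes Q_a\in\Bigl(\bigotimes_iU_i\Bigr)\otimes\Bigl(\bigotimes_iW_i\Bigr).
\]
The matrix $Z$ has rank at most $n$. It remains to verify three claims.

\emph{The matrix $Z$ is nonzero.} The slice span of $P$ in $U_1$ contains a nonzero element. By \eqref{eq:P} with $i=k=1$, this element is a surjection $H_1\to E^*$. So the slice span of $P$ in the copy of $E^*$ numbered $1$ is all of $E^*$. Since $P$ is symmetric in its copies of $E^*$, the same holds for the copy numbered $0$. This means that $P_1,\ldots,P_n$ are linearly independent. Since some $Q_a$ is nonzero, $Z\neq0$.

\emph{The matrix $Z$ lies in $\cA_1\otimes\cdots\otimes\cA_N$.} It suffices to show that applying $\gamma_i$ to $Z$ gives zero, for each $i$. The result is the contraction of $P$ and $Q$ along the legs numbered $0$ and along the legs numbered $i$. By Theorem~\ref{th:slices}(i) and bilinearity, we only need to compute this for $x^{\otimes(N+1)}$ and $y_0\wedge\cdots\wedge y_N$. There it equals
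\[
x^{\otimes(N-1)}\otimes\sum_\pi\sgn(\pi)\,x(y_{\pi(0)})\,x(y_{\pi(i)})\bigotimes_{j\neq0,i}y_{\pi(j)}.
\]
The terms for $\pi$ and $\pi\circ(0\;i)$ cancel, in every characteristic. This proves the claim. In particular every $\cA_i$ is nonzero.

\emph{Every $\cA_i$ has min-rank at least $r$.} Let $\sum_{j=1}^ku_j\otimes w_j\in\cA_i$ have rank $k\geq1$, so that the $u_j$ are linearly independent and so are the $w_j$. We may assume $k\leq n$, since $n\geq r$. Membership in $\ker\gamma_i$ means that
\[
\sum_{j=1}^k\langle u_jh,\,w_jg\rangle=0\qquad\text{for all }h\in H_i,\ g\in G_i.
\]
Thus the subspaces $\im(u_1,\ldots,u_k)\subseteq(E^*)^k$ and $\im(w_1,\ldots,w_k)\subseteq E^k$ annihilate each other. Their codimensions must add up to at least $kn$. By \eqref{eq:P} and \eqref{eq:Q},
\[
kn\leq k(2N-1)+2\binom k2=k(2N+k-2).
\]
Hence $k\geq n-2(N-1)=r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
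For each $j\leq N$, take $j$ subspaces of min-rank at least $r$ whose product has min-rank at most $r+2(j-1)$. Let $\cA$ be the block-diagonal sum of all these subspaces. Then $\minrank(\cA)\geq r$, and $\minrank(\cA^{\otimes j})\leq r+2(j-1)$ for all $j\leq N$. The case $j=1$ gives $\minrank(\cA)=r$. The lower bounds follow from Theorem~\ref{th:main}.
\end{proof}

Over $\CC$, the last assertion of Theorem~\ref{th:slices} shows that this subspace $\cA$ can be chosen to have a basis of integer matrices.

\section{Density of asymptotic min-ranks}\label{sec:dense}

In this section we prove Theorems~\ref{th:near-one} and~\ref{th:dense}.

\begin{proof}[Proof of Theorem~\ref{th:near-one}]
The subspace $\cA$ of Corollary~\ref{cor:powers} satisfies $\amr(\cA)\leq(r+2N-2)^{1/N}$. This is less than $1+\eps$ when $N$ is large.
\end{proof}

To pass from small values to density we need two more facts. The values must be strictly larger than one, and the coefficients must be brought into $\{0,1\}$.

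\subsection{Strict positivity over the complex numbers}

The following lemma is not new. It follows from the argument in \cite{YHHS}, which we recall for completeness. It uses concavity of the von Neumann entropy $\mathrm{H}$ and monotonicity of the Holevo quantity under partial trace \cite[Chapter~5]{Wat}.

\begin{lemma}\label{lem:positive}
Let $\cA\subseteq U\otimes W$ be a complex matrix subspace with $\minrank(\cA)\geq2$. Then $\amr(\cA)>1$.
\end{lemma}

\begin{proof}
Fix inner products on $U$ and $W$. Fix a measurement on $U$ whose effects have rank one and span $\End(U)$. Applied to a state $\rho$ supported on $\cA$, it gives probabilities $p_a$ and states $\rho_a$ on $W$. The Holevo quantity
\[
\chi(\rho)=\mathrm{H}\Bigl(\sum_ap_a\rho_a\Bigr)-\sum_ap_a\mathrm{H}(\rho_a)
\]
is continuous in $\rho$. It vanishes only if all $\rho_a$ with $p_a>0$ are equal. In that case $\rho$ is a product state, and its support contains a matrix of rank one. By compactness there is therefore a $\delta>0$ such that $\chi(\rho)\geq\delta$ for all $\rho$ supported on $\cA$.

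For a unit vector in $\cA^{\otimes N}$, call the common entropy of its reduced states on $U^{\otimes N}$ and $W^{\otimes N}$ its entanglement. Let $\psi$ have the smallest entanglement $h_N$, and put $h_0=0$. Measure the last copy of $U$ as above. The average entanglement drops by the Holevo quantity of the resulting states on $W^{\otimes N}$. By monotonicity this drop is at least $\delta$. Then measure the last copy of $W$ in an orthonormal basis. By concavity the average entanglement does not increase. The remaining states are unit vectors in $\cA^{\otimes(N-1)}$, so $h_N\geq h_{N-1}+\delta$.

The entanglement of a vector is at most the logarithm of its rank. Hence $\log\minrank(\cA^{\otimes N})\geq h_N\geq\delta N$.
\end{proof}

\subsection{Coefficients zero and one}

We encode integers by auxiliary variables and linear equations, in the usual way, and give full rank to every matrix that violates an equation.

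\begin{lemma}\label{lem:zero-one}
Let $\cA\subseteq\CC^{n_1}\otimes\CC^{n_2}$ be nonzero and have a basis of integer matrices. Then there is a subspace $\cB$ spanned by $0/1$ matrices such that $\minrank(\cB)=\minrank(\cA)$ and $\amr(\cB)\leq\amr(\cA)$.
\end{lemma}

\begin{proof}
Let $A_1,\ldots,A_m$ be an integer basis, and let $v_{ij}=((A_1)_{ij},\ldots,(A_m)_{ij})$. Choose $b\geq1$ such that $\Omega=\{-b,\ldots,b\}^m$ contains every $v_{ij}$. Take variables $z_{v,s}$ for $v\in\Omega$ and $s\in[3]$. Let $\lambda_1,\ldots,\lambda_q$ be the linear forms
\[
z_{v,s}+z_{-v,s'}\quad(s\neq s'),\qquad z_{v,1}+z_{v',2}+z_{v'',3}\quad(v+v'+v''=0).
\]
If the forms of the first kind vanish, then $z_{v,s}$ is independent of $s$ and odd in $v$. If those of the second kind vanish too, then it is additive on $\Omega$. So the common zeros of the forms are exactly the points $z_{v,s}=\sum_a v_ay_a$ with $y\in\CC^m$.

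Let $\cB$ consist of the block matrices
\[
B(z)=\bigl[\,(z_{v_{ij},1})_{i,j}\;\big|\;\lambda_1(z)\,\mathrm{Id}_{n_1}\;\big|\;\cdots\;\big|\;\lambda_q(z)\,\mathrm{Id}_{n_1}\,\bigr].
\]
The coefficient of each variable is a $0/1$ matrix. If some $\lambda_a(z)$ is nonzero, then $B(z)$ has rank $n_1\geq\minrank(\cA)$. The remaining matrices $B(z)$ are exactly the elements of $\cA$ padded with zeros. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
Let $\eps>0$. The subspace in Theorem~\ref{th:near-one} can be chosen with an integer basis, as noted at the end of Section~\ref{sec:upper}. By Lemmas~\ref{lem:positive} and~\ref{lem:zero-one}, there is thus a subspace $\cB$ of min-rank $r$, spanned by $0/1$ matrices, whose asymptotic min-rank $a$ satisfies $1<a<1+\eps$.

For every $k\geq1$, the subspace $\cB^{\otimes k}$ is spanned by $0/1$ matrices. It has min-rank at least $r$ by Theorem~\ref{th:main}, and its asymptotic min-rank is $a^k$. Every interval $[s,(1+\eps)s]$ with $s\geq1$ contains one of the numbers $a^k$. Since $\eps$ was arbitrary, the theorem follows.
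\end{proof}

The proof of Lemma~\ref{lem:positive} is analytic, and we do not know an algebraic substitute. Together with the factor two in Theorem~\ref{th:main}, this leaves two questions.

\begin{problem}
Is $\mu_\FF(N,r)=r+2(N-1)$ for all $N\geq 1$, all $r\geq2$ and all algebraically closed fields $\FF$?
\end{problem}

\begin{problem}
Over an algebraically closed field of positive characteristic, can a matrix subspace of min-rank at least two have asymptotic min-rank exactly one?
\end{problem}

\end{document}
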